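\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}

\title{Stability of spectral clusterings without a spectral gap:\\ sharp bounds for perturbed, missing, and additional data}
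\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the stability of spectral clustering usually require that the relevant eigenvalue of the graph Laplacian is well separated from the others. This hypothesis is hard to verify for corrupted data, and it fails near symmetric configurations.

We show that measurement noise makes it unnecessary. Let $n$ arbitrary points in a bounded data space be perturbed by independent noise and clustered with an analytic similarity function, such as the Gaussian. Then an adversary who inspects the noisy data and deletes or adds $m\geq1$ points changes an expected fraction $O(m/\sqrt n)$ of the labels, and the spectral gap is smaller than $m/n$ with probability $O(m^2/n)$. Both bounds are optimal. For a given spread of the data relative to the bandwidth, the constants are polynomial in the dimension and in the inverse noise amplitude. We deduce gap-free bounds for the expected misclustering rate under random corruption, and a Gaussian approximation of the random clustering which remains valid at multiple eigenvalues.
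\end{abstract}

\section{Introduction}

\subsection{Motivation}
Measured data can be corrupted in three ways: points are displaced by noise, points are lost, and spurious points are added. D\"olz and Weygandt \cite{DW} treat all three in one framework. They extend each spectral clustering from the data points to the whole data space, regard the result as a random set, and study quantities such as its coverage function and its expected misclustering rate. The underlying question is how much a computed clustering depends on accidents of the data collection.

Their consistency analysis leaves out missing and additional points. It also assumes that the relevant eigenvalue is simple and uniformly isolated for almost every perturbation. This is a real restriction. The second eigenvalue of a graph Laplacian has no Perron--Frobenius theorem to keep it simple. For a rotationally symmetric distribution in the plane, such as the first example in \cite{DW}, every eigenvalue with a non-radial eigenfunction is multiple. Moreover, uncertainty quantification is needed most when two partitions compete, and this is when the gap is small. We therefore ask how many points may be lost or added before the clustering changes, if nothing is known about the gap.

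\subsection{Worst-case versus smoothed perspective}
In the worst case there is no stability at all, since the clustering is not even determined at a multiple eigenvalue. In the smoothed perspective of Spielman and Teng \cite{ST}, the data are still arbitrary but are observed with a little independent noise. For measured data this noise is already part of the model. We will see that the first kind of corruption protects the clustering against the other two.

The scales are those of an election. Independent noise in $n$ points moves the graph Laplacian by about $n^{-1/2}$, whereas $m$ missing or additional points move it by about $m/n$. A majority vote can be overturned by $m$ voters with probability $O(m/\sqrt n)$, however close it is expected to be. To prove the same for spectral clustering, we have to exclude that the noise moves the Laplacian only \emph{along} the set where the clustering is ill-posed. This is not obvious, as the entries of the Laplacian are strongly dependent. The argument which excludes it uses the Eulerian perspective of \cite{DW}, that is, the eigenvectors as functions on the whole data space.

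\subsection{Related work}
For a fixed similarity function, consistency of spectral clustering at a simple eigenvalue was proved in \cite{VBB}, see also \cite{RBD} for an approach through reproducing kernel Hilbert spaces. Perturbation bounds in terms of a spectral gap are given in \cite{HYTJ,NJW}, and a structured distance to a multiple eigenvalue is computed in \cite{AEGL}. The closest result on missing data is due to Peng and Yoshida \cite{PY}, who bound the average sensitivity under edge deletion in terms of $\lambda_2/\lambda_3^2$ for graphs with a pronounced cluster structure. Recent work gives sampling bounds on general metric spaces \cite{Div}, entrywise eigenvector bounds \cite{LPZZ}, and bounds for sign partitions under random diagonal perturbations \cite{ABA}. All three assume a gap, and the last also needs a margin for the entries of the eigenvector. That symmetries make clusterings of independent samples disagree was shown in \cite{BLP}.

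Lower bounds for eigenvalue gaps are known for random matrices with independent entries \cite{NTV}, for Gaussian perturbations of a fixed matrix \cite{APSSS}, and for Laplacians of graphs with independent edges \cite{CLNW}. In our setting only the positions of the points are random, and these results do not apply. We are not aware of an earlier level repulsion estimate for graph Laplacians of noisy point clouds.

Several ideas in the proofs have a history. Bounding the probability of near ill-posedness by the volume of a tube is the method of \cite{BCL}, and we use the volume bound of \cite{BL}. Multiple eigenvalues have codimension two among all symmetric matrices by von Neumann and Wigner \cite{vNW}. Qualitative transversality through nonvanishing products of eigenfunctions goes back to work on generic elliptic operators \cite{Uhl}. The voting counterparts of our stability bounds can be found in \cite{Per,Xia}.

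\subsection{Contributions}
For concreteness, let $x_1,\ldots,x_n\in\R^d$ be arbitrary, let $y_i$ be uniformly distributed in the ball of radius $\varepsilon$ around $x_i$, and use the Gaussian similarity function with bandwidth $\sigma$. Suppose that all points, including added ones, lie in a compact convex set $\X$. Put $K=C(d\diam\X/\varepsilon)^a$, where $C$ and $a$ depend only on $\diam\X/\sigma$ and on a lower bound for the largest directional variance of the data in units of $\sigma^2$. We prove the following without any gap or margin condition.
\begin{enumerate}
\item The eigenvalues of the graph Laplacian repel quadratically:
\[
\Prob\big(\lambda_3-\lambda_2\leq t/\sqrt n\big)\leq K^2t^2\qquad\text{for all }t\geq n^{-1/2}.
\]
\item The worst choice of $m$ deletions and insertions changes an expected fraction at most $Km/\sqrt n$ of the labels. Deleting or redrawing each point with probability $p$ changes an expected fraction at most $K(\sqrt p+n^{-1/2})$.
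\item On any fixed number of query points, the law of the random clustering is within $O(K\log n/\sqrt n)$ of that of an explicit Gaussian model.
\item The bounds $t^2$ and $m/\sqrt n$ are attained for the uniform distribution on a square.
\end{enumerate}
The upper bounds hold for general analytic similarity functions, for general noise distributions, and for higher eigenvectors. It suffices that a fraction of the points is noisy.

\subsection{Outline}
Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:influence} shows that the influence of a single data point on the eigenvalue problem never degenerates, and Section~\ref{sec:anti} provides two finite-dimensional anti-concentration estimates. The main theorem and its consequences are proved in Section~\ref{sec:stability}. Section~\ref{sec:sharp} shows their sharpness, and Section~\ref{sec:concl} concludes.

\section{Spectral clustering on noisy data sets}\label{sec:setting}

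\subsection{Spectral clustering}
Write $\Omega_b=\{t\in\mathbb C:\dist(t,[0,1])<b\}$.

\begin{assumption}\label{ass:kernel}
The data space $\X\subset\R^d$ is compact and convex with nonempty interior. The similarity function $k\colon\X\times\X\to[\ell,1]$, $0<\ell<1$, is continuous, symmetric, and positive semidefinite. There is $b>0$ such that, for all $y,y',z\in\X$, the function $t\mapsto k(y+t(y'-y),z)$ has a holomorphic extension to $\Omega_b$ of modulus at most $2$.
\end{assumption}

The Gaussian $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$ satisfies this in every dimension, with $\ell=\exp(-(\diam\X)^2/(2\sigma^2))$ and $b=\sigma/\diam\X$.

For a data set $Y=(y_1,\ldots,y_n)\in\X^n$ let $\mathbf K_Y=[k(y_i,y_{i'})]_{i,i'}$, and let $\mathbf D_Y$ be the diagonal matrix of its row sums. The normalized graph Laplacian $\mathbf L_Y=\mathbf I-\mathbf D_Y^{-1/2}\mathbf K_Y\mathbf D_Y^{-1/2}$ has eigenvalues $0=\lambda_1\leq\ldots\leq\lambda_n\leq1$. We fix $j\geq2$ and split the data according to the signs of an eigenvector for $\lambda_j$. The case $j=2$ is the usual spectral bi-clustering.

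\subsection{Extension to the data space}
Let $\Hs$ be the reproducing kernel Hilbert space of $k$ and $k_x=k(x,\cdot)$. Thus $g(x)=\langle g,k_x\rangle$ and $\sup|g|\leq\|g\|$ for $g\in\Hs$. For a probability measure $\mu$ on $\X$ define
\[
d_\mu=\int k_y\dd\mu(y),\qquad T_\mu=\int\frac{k_y\otimes k_y}{d_\mu(y)}\dd\mu(y).
\]
Then $\ell\leq d_\mu\leq1$, and $T_\mu$ is a positive semidefinite operator on $\Hs$ of trace at most $1/\ell$. For a compact self-adjoint operator $T$, let $\theta_i(T)$ be its $i$-th largest positive eigenvalue, counted with multiplicity, or zero if there are fewer than $i$.

Let $\mu_Y=\frac1n\sum_i\delta_{y_i}$ and $T_Y=T_{\mu_Y}$. The map $V\colon\R^n\to\Hs$, $V\mathbf v=\sum_iv_ik_{y_i}/\sqrt{nd_{\mu_Y}(y_i)}$, satisfies $V^*V=\mathbf I-\mathbf L_Y$ and $VV^*=T_Y$. Hence
\[
\theta_i(T_Y)=1-\lambda_i,\qquad i=1,\ldots,n.
\]
If $g$ is an eigenfunction for a positive eigenvalue, then $V^*g$ is the corresponding eigenvector of $\mathbf L_Y$, and its entries have the signs of $g(y_i)$. So $\{g\geq0\}$ extends the cluster to $\X$, as in \cite{DW,VBB}.

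We write $\osc u=\sup_\X u-\inf_\X u$. The Markov operator $P_\mu u(y)=d_\mu(y)^{-1}\int k(y,z)u(z)\dd\mu(z)$ has a density of at least $\ell$ with respect to $\mu$. Therefore
\begin{equation}\label{eq:doeblin}
\osc P_\mu u\leq(1-\ell)\osc u.
\end{equation}
Since $T_\mu g=\theta g$ means $P_\mu(g/d_\mu)=\theta g/d_\mu$, we have $\theta_1(T_\mu)=1$ with eigenfunction $d_\mu$, and $\theta_2(T_\mu)\leq1-\ell$.

\subsection{Comparing clusterings}
The clustering of a compact self-adjoint operator $T$ consists of $A=\{g\geq0\}$ and its complement, where $g$ is an eigenfunction for $\theta_j(T)$. Any measurable choice of $g$ is allowed, and $A$ may be arbitrary if $\theta_j(T)=0$. For a probability measure $\rho$ on $\X$, the \emph{misclustering rate} between $T$ and $T'$ is
\[
\Delta_\rho(T,T')=\min\{\rho(A\triangle A'),\,1-\rho(A\triangle A')\}.
\]
The minimum removes the need to gauge the signs of the eigenfunctions.

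\begin{definition}
For $x\in\X$ let $\mathcal Z(x)$ be the set of compact self-adjoint operators $T$ for which $\theta_j(T)=0$ or some eigenfunction for $\theta_j(T)$ vanishes at $x$. The \emph{stability radius} of $Y$ at $x$ is
\[
R(Y,x)=n\dist(T_Y,\mathcal Z(x)),
\]
with the distance taken in the operator norm.
\end{definition}

If $\theta_j(T)$ is multiple, then $T\in\mathcal Z(x)$ for every $x$. The function $R$ is continuous, because $\mathcal Z(x)$ and $\mathcal Z(x')$ are conjugate under the rotation which takes $k_x/\|k_x\|$ to $k_{x'}/\|k_{x'}\|$.

\begin{lemma}\label{lem:radius}
For every compact self-adjoint $T$,
\[
\Delta_\rho(T_Y,T)\leq\rho\{x:R(Y,x)\leq n\|T-T_Y\|\}.
\]
\end{lemma}
\begin{proof}
We may assume that $B=\{x:R(Y,x)>n\|T-T_Y\|\}$ is not empty. Then $\theta_j$ is positive and simple on the segment from $T_Y$ to $T$, so there is a continuous path of unit eigenfunctions along it. These do not vanish at any $x\in B$. Hence their signs on $B$ do not change.
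\end{proof}

\subsection{Modelling of measurement noise}

\begin{assumption}\label{ass:noise}
The points $y_1,\ldots,y_n\in\X$ are independent, with laws $\nu_1,\ldots,\nu_n$. There are nonnegative functions $q_i\in C^1(\R^d)$, supported in $\X$, such that
\[
\nu_i\geq q_i(y)\dd y,\qquad\diam\X\int|\nabla q_i|\dd y\leq1,\qquad\beta:=\frac1n\sum_{i=1}^n\int q_i\dd y>0.
\]
\end{assumption}

We call $\beta\leq1$ the \emph{noise level}. If $y_i$ is uniform in a ball of radius $\varepsilon$ contained in $\X$, its density has total variation $d/\varepsilon$, and we can take $\beta=\varepsilon/(2d\diam\X)$. Truncated or clipped Gaussian noise is also covered, as are independent samples from a continuous density. Some $q_i$ may vanish, so that part of the data may be deterministic.

We put $\nu=\frac1n\sum_i\nu_i$. Our last assumption is a quantitative form of the condition $\lambda\neq1$ in \cite{DW,VBB}. It says nothing about the distance between eigenvalues, and for the Gaussian it follows from Assumption~\ref{ass:noise}, see Remark~\ref{rem:theta}.

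\begin{assumption}\label{ass:theta}
There is $\theta_*>0$ with $\theta_j(T_\nu)\geq\theta_*$.
\end{assumption}

Assumption~\ref{ass:kernel} is in force throughout. Unless stated otherwise, $C$, $c$, and $a$ denote positive constants which depend only on $\ell$, $b$, and $\theta_*$. In particular, they do not depend on $n$, $d$, or $\beta$.

\section{Influence of a single data point}\label{sec:influence}

\subsection{Linearization}
For a probability measure $\nu$ on $\X$ define the \emph{influence function}
\[
J_\nu(y)=\frac{k_y\otimes k_y}{d_\nu(y)}-\int k(y,z)\frac{k_z\otimes k_z}{d_\nu(z)^2}\dd\nu(z).
\]
It satisfies $\|J_\nu(y)\|\leq2\ell^{-2}$ and $\int J_\nu\dd\nu=0$. We measure signed measures $\eta$ by
\[
\|\eta\|_\nu=\Big\|\int F_\nu\dd\eta\Big\|,\qquad
F_\nu(y)=\bigg(k_y,\frac{k_y^{\otimes2}}{d_\nu(y)},\frac{k_y^{\otimes3}}{d_\nu(y)^2}\bigg)\in\Hs\oplus\Hs^{\otimes2}\oplus\Hs^{\otimes3}.
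\]
Since $\|F_\nu\|\leq2\ell^{-2}$, we have $\|\eta\|_\nu\leq C|\eta|(\X)$.

\begin{lemma}\label{lem:lin}
For probability measures $\mu,\nu$ on $\X$ and $\eta=\mu-\nu$,
\[
\|T_\mu-T_\nu\|+\sup_y\|J_\mu(y)-J_\nu(y)\|\leq C\|\eta\|_\nu,\qquad
\Big\|T_\mu-T_\nu-\int J_\nu\dd\eta\Big\|\leq C\|\eta\|_\nu^2.
\]
\end{lemma}
\begin{proof}
The first component of $\int F_\nu\dd\eta$ is $d_\eta=d_\mu-d_\nu$, so $\sup|d_\eta|\leq\|d_\eta\|\leq\|\eta\|_\nu$. Replacing $d_\mu$ by $d_\nu$ in $T_\mu$ and $J_\mu(y)$ thus costs at most $C\|\eta\|_\nu$. What then remains of the two differences is, up to sign, the second component of $\int F_\nu\dd\eta$ and the contraction of the third with $k_y$. This gives the first estimate. From $1/d_\mu=1/d_\nu-d_\eta/d_\nu^2+d_\eta^2/(d_\mu d_\nu^2)$ we obtain
\[
T_\mu-T_\nu-\int J_\nu\dd\eta=-\int\frac{d_\eta(y)}{d_\nu(y)^2}k_y^{\otimes2}\dd\eta(y)+\int\frac{d_\eta(y)^2}{d_\mu(y)d_\nu(y)^2}k_y^{\otimes2}\dd\mu(y).
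\]
The first integral is the contraction of the third component with $d_\eta$. Hence both terms are bounded by $C\|\eta\|_\nu^2$.
\end{proof}

\subsection{Analytic functions of noisy data}
For $M\geq1$ let $\A(M)$ be the set of continuous $\psi\colon\X\to\R$ such that, for all $y,y'\in\X$, the function $t\mapsto\psi(y+t(y'-y))$ has a holomorphic extension to $\Omega_{1/M}$ of modulus at most $M$. The next lemma is a classical inequality of Remez type, cf.\ \cite{NSV}.

\begin{lemma}\label{lem:remez}
There are $C_M,\alpha>0$, depending only on $M$, such that for $\psi\in\A(M)$, $y,y'\in\X$ with $|\psi(y)|\geq1/M$, and $s>0$,
\[
\big|\{t\in[0,1]:|\psi(y+t(y'-y))|\leq s\}\big|\leq C_Ms^\alpha.
\]
\end{lemma}
\begin{proof}
The holomorphic functions $f$ on $\Omega_{1/M}$ which are real on $[0,1]$ and satisfy $|f|\leq M$ and $|f(0)|\geq1/M$ form a compact family, by Montel's theorem. None of them vanishes to infinite order. By compactness there are $p\geq1$ and $c_M>0$ with $\max_{0\leq i\leq p}|f^{(i)}(t)|\geq2c_M$ for all such $f$ and all $t\in[0,1]$. By Cauchy's estimates, $[0,1]$ splits into boundedly many intervals, on each of which $|f^{(i)}|\geq c_M$ for a single $i\leq p$. Let $s<c_M$. If $i=0$, the interval does not meet $\{|f|\leq s\}$. If $i\geq1$, it meets this set in measure at most $C_i(s/c_M)^{1/i}$, by van der Corput's sublevel set estimate \cite{CCW}. The claim follows with $\alpha=1/p$.
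\end{proof}

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{ass:noise} hold, and let $\psi_1,\ldots,\psi_n\in\A(M)$ satisfy $\sup|\psi_i|\geq1/M$. Then
\[
\frac1n\sum_{i=1}^n\E\big[\psi_i(y_i)^2\big]\geq c_M\beta^{a_M},
\]
where $c_M,a_M>0$ depend only on $M$.
\end{lemma}
\begin{proof}
Put $\delta=(\beta/6)^2$ and define $s$ by $C_Ms^\alpha=\delta$. Fix $i$, write $q=q_i$ and $B=\{|\psi_i|\leq s\}$, and choose $y^*$ with $|\psi_i(y^*)|\geq1/M$. Let $q^t(y)=t^{-d}q(y^*+(y-y^*)/t)$ be the image of $q$ under the contraction $y\mapsto y^*+t(y-y^*)$. Lemma~\ref{lem:remez} and Fubini's theorem give
\[
\int_0^1\int_Bq^t\dd y\dd t\leq\delta.
\]
Integration by parts shows $d\int q\dd y=-\int(y-y^*)\cdot\nabla q\dd y\leq1$. Hence, for $t\in[1/2,1]$,
\[
\|\partial_tq^t\|_{L^1}\leq\frac1t\Big(d\int q\dd y+\diam\X\int|\nabla q|\dd y\Big)\leq4,
\]
and so $\int_Bq\leq\int_Bq^t+4(1-t)$. Averaging over $t\in[1-\sqrt\delta/2,1]$ yields $\int_Bq\leq3\sqrt\delta=\beta/2$. Therefore $\E[\psi_i(y_i)^2]\geq s^2(\int q_i-\beta/2)$, and the average over $i$ is at least $s^2\beta/2$.
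\end{proof}

\subsection{The influence function is not constant}
Let $\G(M)\subset\Hs$ be the set of all $\int k_z\dd\eta(z)$ with $|\eta|(\X)\leq M$. The following proposition is the central step. It rests on the observation that a matrix element of $J_\nu$ is the graph Laplacian of a product of two analytic functions.

\begin{proposition}\label{prop:rigid}
For $M\geq1$ there is $M'=M'(M,\ell,b)$ with the following property. For every probability measure $\nu$ and all $g,h\in\G(M)$, the function $\psi(y)=\langle h,J_\nu(y)g\rangle$ belongs to $\A(M')$. If moreover $\|g\|,\|h\|\geq1/M$ and $\int g\dd\nu=0$, then $\osc\psi\geq1/M'$.
\end{proposition}
\begin{proof}
With $u=gh/d_\nu^2$ we have
\begin{equation}\label{eq:product}
\psi(y)=\int k(y,z)\big(u(y)-u(z)\big)\dd\nu(z)=d_\nu(y)\,(u-P_\nu u)(y).
\end{equation}
Along any segment, $g$ and $h$ extend to $\Omega_b$ with modulus at most $2M$, and $d_\nu$ extends with modulus at most $2$. By Cauchy's estimate, $|d_\nu|\geq\ell/2$ on $\Omega_{b\ell/8}$. This proves the first claim.

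Since $\int\psi\dd\nu=0$, we have $\sup|\psi|\leq\osc\psi$. By \eqref{eq:doeblin} and \eqref{eq:product},
\[
\ell\osc u\leq\osc(u-P_\nu u)\leq2\ell^{-1}\osc\psi.
\]
The function $g$ has mean zero and $\X$ is connected, so $g$ and $u$ have a zero in $\X$. Consequently,
\[
\sup|gh|\leq\sup|u|\leq\osc u\leq2\ell^{-2}\osc\psi.
\]
It remains to bound $\sup|gh|$ from below. If $g=\int k_z\dd\eta(z)$, then $\|g\|^2=\int g\dd\eta\leq M\sup|g|$, and likewise for $h$. So there are $y,y'\in\X$ with $|g(y)|,|h(y')|\geq M^{-3}$. By Lemma~\ref{lem:remez} there is $s=s(M,b)>0$ such that each of the sets $\{|g|\leq s\}$ and $\{|h|\leq s\}$ covers at most a third of the parametrized segment from $y$ to $y'$. Hence $\sup|gh|\geq s^2$.
\end{proof}

\subsection{Reduction to finite dimensions}\label{sec:chart}
Put $\vartheta=\theta_j(T_\nu)$. We call $\gamma\in(0,\min\{\theta_*,\ell\}/2]$ \emph{admissible} if no point of the spectrum of $T_\nu$ has distance in $(\gamma/8,\gamma]$ from $\vartheta$. Let $E$ be the span of the eigenfunctions whose eigenvalues are within $\gamma$ of $\vartheta$, and let $\Pi$ be the orthogonal projection onto $E$. By the trace bound,
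\[
r:=\dim E\leq r_*:=\lfloor2/(\ell\theta_*)\rfloor.
\]
As $\vartheta\leq1-\ell$, the space $E$ is orthogonal to $d_\nu$. That is, $\int g\dd\nu=0$ for $g\in E$.

Let $T$ be compact and self-adjoint with $\|T-T_\nu\|\leq\gamma/32$, and let $\Pi(T)$ be its Riesz projection for the circle of radius $\gamma/2$ around $\vartheta$. The resolvent identity gives $\|\Pi(T)-\Pi\|\leq1/2$. Thus
\[
W(T)=\Pi(T)\big(\Pi\,\Pi(T)|_E\big)^{-1/2}\colon E\to\Hs
\]
is an isometry onto the range of $\Pi(T)$, cf.\ \cite{Kato}. We equip $\V=\Sym(E)\times E$ with its Euclidean norm and set
\[
\Phi_x(T)=\big(W(T)^*TW(T),\,W(T)^*k_x\big)\in\V.
\]
If $\Phi_x(T)=(A,\phi)$, the eigenvalues of $A$ are those of $T$ inside the circle. By Weyl's inequality, $\theta_j(T)$ is among them, in a position which does not depend on $T$. An eigenvector $v$ of $A$ gives the eigenfunction $W(T)v$, whose value at $x$ is $\langle\phi,v\rangle$. By the contour integral for $\Pi(T)$, the first two derivatives of $W$ and $\Phi_x$ are bounded in terms of $\gamma$ and $r$ alone.

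Let $g_1,\ldots,g_r$ be an orthonormal eigenbasis of $E$ with eigenvalues $\vartheta_1,\ldots,\vartheta_r$. For $|\lambda-\vartheta|\leq\gamma/8$ let $Q_\lambda$ be the inverse of $\lambda-T_\nu$ on $E^\perp$, extended by zero on $E$. First order perturbation theory gives $DW(T_\nu)[B]g_i=Q_{\vartheta_i}Bg_i\in E^\perp$. Since $T_\nu E=E$, it follows that
\begin{equation}\label{eq:dphi}
D\Phi_x(T_\nu)[B]=\Big(\Pi B|_E,\ \sum_{i=1}^r\langle Q_{\vartheta_i}k_x,Bg_i\rangle g_i\Big).
\end{equation}
We write $\Psi_x(y)=D\Phi_x(T_\nu)[J_\nu(y)]$. For unit vectors $v\in E$ and $w=(w',w'')\in E\times\R$ we define a linear functional on $\V$ of norm at most one by
\[
\Lambda_{v,w}(A,\phi)=\langle w',Av\rangle+w''\langle\phi,v\rangle.
\]

\begin{proposition}\label{prop:chart}
Let Assumption~\ref{ass:theta} hold. There is an admissible $\gamma\geq c$ such that, for all $x\in\X$ and all unit vectors $v,w$, the function $\Lambda_{v,w}\circ\Psi_x$ belongs to $\A(C)$ and has oscillation at least $c$.
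\end{proposition}
\begin{proof}
First let $\gamma$ be any admissible number, and put $h=w'+w''Q_\vartheta k_x$. By \eqref{eq:dphi},
\begin{equation}\label{eq:split}
\Lambda_{v,w}(\Psi_x(y))=\langle h,J_\nu(y)v\rangle+w''\sum_{i=1}^r\langle v,g_i\rangle\big\langle(Q_{\vartheta_i}-Q_\vartheta)k_x,J_\nu(y)g_i\big\rangle.
\end{equation}
For every $g\in\Hs$ we have $T_\nu g\in\G(\|g\|/\ell)$. Hence the unit ball of $E$ lies in $\G(2/(\ell\theta_*))$. Further, $\|Q_\lambda\|\leq2/\gamma$ and $\lambda Q_\lambda k_x=T_\nu Q_\lambda k_x+k_x-\Pi k_x$. So all vectors in \eqref{eq:split} belong to $\G(M)$ for some $M=M(\gamma,\ell,\theta_*)\geq1/\ell$. Since $\|\vartheta-T_\nu\|\leq1$, $d_\nu\perp E$, and $\|d_\nu\|\leq1$,
\[
\|Q_\vartheta k_x\|\geq\|k_x-\Pi k_x\|\geq\langle k_x,d_\nu\rangle\geq\ell.
\]
As $w'\perp Q_\vartheta k_x$, this gives $\|h\|\geq\ell$. By Proposition~\ref{prop:rigid}, the function \eqref{eq:split} belongs to $\A((r_*+1)M')$, and its first term has oscillation at least $1/M'$. By the resolvent identity, its second term is bounded in modulus by
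\[
4\sqrt{r_*}\,(\gamma\ell)^{-2}\max_i|\vartheta_i-\vartheta|.
\]
Thus there is $f(\gamma)\in(0,\gamma/8]$, depending only on $\gamma,\ell,b,\theta_*$, such that the oscillation of \eqref{eq:split} is at least $1/(2M')$ whenever $\max_i|\vartheta_i-\vartheta|\leq f(\gamma)$.

Now put $\gamma_0=\min\{\theta_*,\ell\}/2$ and $\gamma_{i+1}=f(\gamma_i)$. At most $r_*$ points of the spectrum lie within $\gamma_0$ of $\vartheta$. Hence for some $i\in\{0,\ldots,r_*\}$ none of them has distance in $(\gamma_{i+1},\gamma_i]$ from $\vartheta$. Then $\gamma=\gamma_i$ has the required properties. The constants are uniform because $\gamma_0,\ldots,\gamma_{r_*}$ depend only on $\ell,b,\theta_*$.
\end{proof}

\section{Anti-concentration estimates}\label{sec:anti}

\subsection{Neighbourhoods of the ill-posed set}
For $z=(A,\phi)\in\V$ define
\[
\tau_1(z)=\min_{\theta\in\R,\ |v|=1}\big|(Av-\theta v,\langle\phi,v\rangle)\big|.
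\]
In control theory this is the distance to uncontrollability \cite{Eis}. If $r\geq2$, let $\tau_2(z)$ be the smallest distance between two eigenvalues of $A$, counted with multiplicity. Both functions are positively homogeneous and $2$-Lipschitz. We have $\tau_1(z)=0$ if and only if some eigenvector of $A$ is orthogonal to $\phi$, which includes the case of a multiple eigenvalue. We use the following volume bound.

\begin{theorem}[{\cite[Theorem 1.1]{BL}}]\label{thm:BL}
Let $Z\subset\R^N$ be the common zero set of finitely many polynomials of degree at most $q$, and let $\dim Z\leq N-p$. If $s$ is uniform in a ball of radius $t$, then for every $\delta>0$
\[
\Prob\big(\dist(s,Z)\leq\delta\big)\leq4\Big(\frac{4Nq\delta}{t}\Big)^p\Big(1+\frac{(4q+1)\delta}{t}\Big)^{N-p}.
\]
\end{theorem}

In particular, this probability is at most $C_{N,q}(\delta/t)^p$ for all $\delta>0$.

\begin{lemma}\label{lem:tube}
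Let $S\subset\V$ be a subspace such that $\|\Lambda_{v,w}|_S\|\geq\kappa>0$ for all unit vectors $v,w$. Let $s$ be uniform in a ball of radius $t$ in $S$. Then, for all $z\in\V$ and $\delta>0$,
\[
\Prob\big(\tau_p(z+s)\leq\delta\big)\leq C_r\Big(\frac{\delta}{\kappa t}\Big)^p,\qquad p=1,2.
\]
\end{lemma}
\begin{proof}
Let $Z_p=\{s\in S:\tau_p(z+s)=0\}$. These are algebraic sets of degree at most $r^2$. Indeed, $\tau_1(A,\phi)$ vanishes exactly when $\det[\phi,A\phi,\ldots,A^{r-1}\phi]$ does, and $\tau_2(A,\phi)$ exactly when the discriminant of $A$ does. By Theorem~\ref{thm:BL} it suffices to show
\begin{equation}\label{eq:claims}
\dist(s,Z_p)\leq\tau_p(z+s)/\kappa\quad\text{for }s\in S,\qquad\dim Z_p\leq\dim S-p.
\end{equation}

\emph{The case $p=1$.} For a unit vector $v$, consider the map $S\to E\times\R$, $(A,\phi)\mapsto(Av,\langle\phi,v\rangle)$. Its adjoint is bounded below by $\kappa$, so it has a right inverse of norm at most $1/\kappa$. Applying this inverse to the residual of the minimizing pair $(\theta,v)$ in $\tau_1(z+s)$ proves the first claim. The set $Z_1$ is the projection of the semialgebraic set of all $(\theta,v,s)$ with zero residual. The pairs $(\theta,v)$ form a set of dimension $r$, and the fibre over each is an affine space of dimension $\dim S-r-1$. This proves the second claim.

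\emph{The case $p=2$.} For orthonormal $u,v\in E$, the functional
\begin{equation}\label{eq:pair}
\langle u,Au\rangle-\langle v,Av\rangle=2\Big\langle\frac{u+v}{\sqrt2},A\frac{u-v}{\sqrt2}\Big\rangle
\end{equation}
has norm at least $2\kappa$ on $S$. Let $s^*$ minimize $s'\mapsto\tau_2(z+s')+\kappa|s'-s|$ over $S$. Suppose that $\tau_2(z+s^*)>0$. Then all eigenvalues are simple near $s^*$. The difference of the two which are closest at $s^*$ is a smooth function which majorizes $\tau_2(z+\cdot)$ and agrees with it at $s^*$. Its derivative is of the form \eqref{eq:pair}. A small step against its gradient therefore decreases the minimized function, a contradiction. Hence $s^*\in Z_2$ and $\kappa|s^*-s|\leq\tau_2(z+s)$.

The set $Z_2$ is a finite union of semialgebraic sets on which the ordered list of multiplicities is constant. One of them contains a $C^1$ manifold of dimension $\dim Z_2$. Along a $C^1$ curve in this manifold a multiple eigenvalue $\theta$ does not split, so $\theta$ and its eigenprojection $P$ are $C^1$. Differentiating $AP=\theta P$ gives $P\dot AP=\dot\theta P$. For orthonormal $u,v$ in the range of $P$, the tangent space is thus annihilated by the functionals $\langle u,Au\rangle-\langle v,Av\rangle$ and $2\langle u,Av\rangle$. Every nontrivial combination of these is a nonzero multiple of \eqref{eq:pair} for a rotated pair. So they are linearly independent on $S$, and \eqref{eq:claims} follows.
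\end{proof}

\subsection{Sums of independent vectors}
Next we dominate the law of a sum of independent vectors by a slowly varying density. Its covariance may be singular. The weight in the estimate will absorb the quadratic remainder of Lemma~\ref{lem:lin} without a logarithmic loss.

\begin{lemma}\label{lem:local}
Let $(\xi_i,\zeta_i)$, $i=1,\ldots,n$, be independent centred random vectors in the product of $\R^N$ and a separable Hilbert space, with $|\xi_i|\leq1$ and $\|\zeta_i\|\leq n^{-1/2}$. Put $\xi=\sum_i\xi_i$, $\zeta=\sum_i\zeta_i$, $\Gamma=I+\Cov\xi$, and
\[
\omega(z)=(\det\Gamma)^{-1/2}\big(1+|\Gamma^{-1/2}z|\big)^{-N-1}.
\]
Then, for every Borel set $B\subset\R^N$,
\[
\E\big[(1+\|\zeta\|)^6\,\mathbf 1_{\{\xi\in B\}}\big]\leq C_N\int_{\{\dist(z,B)\leq1\}}\omega(z)\dd z.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_i=\Cov\xi_i\preceq I$ and $\Sigma=\sum_i\Sigma_i$. We split the indices by the rounding argument familiar from discrepancy theory. The polytope $\{t\in[0,1]^n:\sum_it_i\Sigma_i=\Sigma/2\}$ is not empty, and a vertex $t$ of it has at most $N^2$ coordinates in $(0,1)$. Let $I_1=\{i:t_i=1\}$ and let $I_2$ be its complement. The corresponding partial sums $(\xi^{(1)},\zeta^{(1)})$ and $(\xi^{(2)},\zeta^{(2)})$ are independent, and $\Cov\xi^{(l)}\succeq\Sigma/2-N^2I$ for $l=1,2$.

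Let $|u|\leq1$ and let $\xi_i'$ be an independent copy of $\xi_i$. Since $\cos x\leq1-x^2/3$ for $|x|\leq2$,
\[
|\E e^{\mathrm i\langle u,\xi_i\rangle}|^2=\E\cos\langle u,\xi_i-\xi_i'\rangle\leq1-\tfrac23\langle u,\Sigma_iu\rangle.
\]
Hence $|\E e^{\mathrm i\langle u,\xi^{(l)}\rangle}|\leq C_Ne^{-\langle u,\Gamma u\rangle/6}$. Esseen's inequality \cite[Lemma 7.17]{TV} yields
\begin{equation}\label{eq:esseen}
\sup_z\Prob\big(|\xi^{(l)}-z|\leq1\big)\leq C_N\int_{|u|\leq1}|\E e^{\mathrm i\langle u,\xi^{(l)}\rangle}|\dd u\leq C_N(\det\Gamma)^{-1/2}.
\end{equation}

Put $U_l=1+\|\zeta^{(l)}\|+|\Gamma^{-1/2}\xi^{(l)}|$. The vectors $X_i=(\Gamma^{-1/2}\xi_i,\zeta_i)$ satisfy $\|X_i\|\leq2$ and $\sum_i\E\|X_i\|^2\leq N+1$. Rosenthal's inequality in Hilbert space \cite{Pin},
\[
\E\Big\|\sum_iX_i\Big\|^q\leq C_q\Big(\sum_i\E\|X_i\|^2\Big)^{q/2}+C_q\sum_i\E\|X_i\|^q,\qquad q\geq2,
\]
therefore gives $\E U_l^{N+7}\leq C_N$. On the event $|\xi-z|\leq1$, both $1+\|\zeta\|$ and $1+|\Gamma^{-1/2}z|$ are at most $U_1+U_2$. Thus
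\[
\big(1+|\Gamma^{-1/2}z|\big)^{N+1}\E\big[(1+\|\zeta\|)^6\mathbf 1_{\{|\xi-z|\leq1\}}\big]\leq C_N\sum_{l=1}^2\E\big[U_l^{N+7}\mathbf 1_{\{|\xi-z|\leq1\}}\big].
\]
In the $l$-th term we condition on the indices in $I_l$ and apply \eqref{eq:esseen} to the other half. We obtain $\E[(1+\|\zeta\|)^6\mathbf 1_{\{|\xi-z|\leq1\}}]\leq C_N\omega(z)$. Integration over all $z$ with $\dist(z,B)\leq1$ completes the proof.
\end{proof}

\section{Stability analysis}\label{sec:stability}

\subsection{Level repulsion and the stability radius}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:kernel}, \ref{ass:noise}, and~\ref{ass:theta} hold. There are $C,a>0$, depending only on $\ell$, $b$, and $\theta_*$, such that for all $n$, all real $m\geq1$, and all $x\in\X$,
\begin{align}
\Prob\Big(\min_{i\neq j}|\theta_i(T_Y)-\theta_j(T_Y)|\leq\frac mn\Big)&\leq\Big(C\beta^{-a}\frac m{\sqrt n}\Big)^2,\label{eq:gap}\\
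\Prob\big(R(Y,x)\leq m\big)&\leq C\beta^{-a}\frac m{\sqrt n}.\label{eq:rad}
\end{align}
\end{theorem}

\begin{remark}\label{rem:theta}
Assumption~\ref{ass:theta} is mild, because $\langle g,T_\nu g\rangle\geq\int g^2\dd\nu$. For the Gaussian, let $\bar y$ be the mean of $\nu$ and $s^2$ its variance in a unit direction $e$. The functions $k_{\bar y}$ and $\sigma^{-1}\langle\cdot-\bar y,e\rangle k_{\bar y}$ are orthonormal in $\Hs$, so the min--max principle gives
\[
\theta_2(T_\nu)\geq\ell^2\min\{1,s^2/\sigma^2\}.
\]
This yields the constant $K$ of the introduction. For any $j$ and any strictly positive definite $k$, apply Lemma~\ref{lem:noise} to the unit vectors in the span of $k_{z_1},\ldots,k_{z_j}$, with fixed distinct points $z_i$. This bounds $\theta_j(T_\nu)$ from below in terms of $k$, $\X$, $j$, and $\beta$. With constants depending on these four, the theorem thus holds under no spectral hypothesis at all.
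\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma$ from Proposition~\ref{prop:chart}, and put $D=\sqrt n\|\mu_Y-\nu\|_\nu$. By independence $\E D^2\leq C$. By Lemma~\ref{lem:lin} and Chebyshev's inequality, the event $\mathcal E=\{\|T_Y-T_\nu\|\leq\gamma/64\}$ fails with probability at most $C/n$. We will show that for $m\geq1$
\begin{equation}\label{eq:key}
\Prob\big(\mathcal E\cap\{\tau_p(\Phi_x(T_Y))\leq m/n\}\big)\leq\Big(C\beta^{-a}\frac m{\sqrt n}\Big)^p,
\end{equation}
where $p=1$, or $p=2$ and $r\geq2$.

\emph{Step 1: linearization.} Set
\[
\xi_i=\frac{\Psi_x(y_i)-\E\Psi_x(y_i)}{C_0},\qquad\zeta_i=\frac{F_\nu(y_i)-\E F_\nu(y_i)}{C_0\sqrt n},\qquad z_0=\frac n{C_0}\Phi_x(T_\nu),
\]
with a constant $C_0$ so large that Lemma~\ref{lem:local} applies, where $N=\dim\V\leq C$. Then $D=C_0\|\zeta\|$. On $\mathcal E$, Taylor's theorem and Lemma~\ref{lem:lin} give
\begin{equation}\label{eq:taylor}
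\Big|\frac n{C_0}\Phi_x(T_Y)-z_0-\xi\Big|\leq CD^2.
\end{equation}
The event in \eqref{eq:key} therefore implies $\tau_p(z_0+\xi)\leq C_1(m+D^2)$ for a constant $C_1\geq1$.

\emph{Step 2: directions of large variance.} Let $\psi=\Lambda_{v,w}\circ\Psi_x$. By Proposition~\ref{prop:chart}, Lemma~\ref{lem:noise} applies to $\psi_i=\psi-\E\psi(y_i)$. Hence, for all unit vectors $v,w$,
\[
\operatorname{Var}\Lambda_{v,w}(\xi)\geq n\kappa^2,\qquad\kappa^2=c\beta^a.
\]
Let $S$ be the span of the eigenvectors of $\Cov\xi$ with eigenvalue at least $n\kappa^2/2$. Since $\Cov\xi\preceq nI$ and $\|\Lambda_{v,w}\|\leq1$, we have $n\kappa^2\leq n\|\Lambda_{v,w}|_S\|^2+n\kappa^2/2$. Thus $\|\Lambda_{v,w}|_S\|\geq\kappa/2$.

\emph{Step 3: averaging along these directions.} Let $s$ be uniform in the centred ball of radius $\kappa\sqrt n$ in $S$. Then $|\Gamma^{-1/2}s|\leq\sqrt2$, so $\omega(z+s)\leq C\omega(z)$ for all $z$. Put $B_\delta=\{z:\tau_p(z_0+z)\leq\delta\}$. For $\delta\geq1$, the $1$-neighbourhood of $B_\delta$ lies in $B_{3\delta}$. Lemmas~\ref{lem:local} and~\ref{lem:tube} and $\int\omega\leq C$ now give
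\begin{align*}
\E\big[(1+D)^6\mathbf 1_{\{\xi\in B_\delta\}}\big]
&\leq C\int\E_s\big[\mathbf 1_{B_{3\delta}}(z+s)\,\omega(z+s)\big]\dd z\\
&\leq C\int\Prob_s(z+s\in B_{3\delta})\,\omega(z)\dd z\leq C\Big(\frac\delta{\kappa^2\sqrt n}\Big)^p.
\end{align*}
We distinguish the cases $D^2\leq m$ and $2^im<D^2\leq2^{i+1}m$, $i\geq0$. In the latter case $D^6\geq8^i$. Hence
\[
\Prob\big(\tau_p(z_0+\xi)\leq C_1(m+D^2)\big)\leq C\Big(\frac m{\kappa^2\sqrt n}\Big)^p\Big(1+\sum_{i\geq0}8^{-i}2^{pi}\Big).
\]
The series converges for $p\leq2$, which proves \eqref{eq:key}.

\emph{Step 4: conclusion.} We may assume $m/n\leq\gamma/128$, as otherwise the bounds exceed one for large $C$. We may also restrict to $\mathcal E$, since $1/n\leq(m/\sqrt n)^p$. On the event in \eqref{eq:gap}, two eigenvalues of $T_Y$ inside the circle of Section~\ref{sec:chart} are within $m/n$ of each other. So $r\geq2$ and $\tau_2(\Phi_x(T_Y))\leq m/n$. If $R(Y,x)\leq m$, there is $T\in\mathcal Z(x)$ with $\|T-T_Y\|\leq2m/n$. Then $\|T-T_\nu\|\leq\gamma/32$, so $\theta_j(T)>0$ and $\tau_1(\Phi_x(T))=0$. Hence $\tau_1(\Phi_x(T_Y))\leq Cm/n$. In both cases \eqref{eq:key} gives the assertion.
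\end{proof}

\subsection{Missing and additional data}
Let $\mathcal N_m(Y)$ be the family of nonempty data sets in $\X$ which arise from $Y$ by at most $m$ deletions and insertions. Let $\Pi_j(T)$ be an orthogonal projection onto the span of $j$ leading eigenfunctions of $T$. This is the space which underlies the spectral embedding for $j$ clusters. Expectations of suprema are understood as outer expectations.

\begin{corollary}\label{cor:adv}
Let Assumptions~\ref{ass:kernel}, \ref{ass:noise}, and~\ref{ass:theta} hold. Let $\rho$ be a fixed probability measure on $\X$, or $\rho=\mu_Y$. Then, for all $m\geq1$,
\[
\E\sup_{Y'\in\mathcal N_m(Y)}\Delta_\rho(T_Y,T_{Y'})+\E\sup_{Y'\in\mathcal N_m(Y)}\|\Pi_j(T_Y)-\Pi_j(T_{Y'})\|\leq C\beta^{-a}\frac m{\sqrt n}.
\]
\end{corollary}
\begin{proof}
We have $|\mu_{Y'}-\mu_Y|(\X)\leq2m/n$, so $\|T_{Y'}-T_Y\|\leq Cm/n$ by Lemma~\ref{lem:lin}. For fixed $\rho$, the first term is bounded by Lemma~\ref{lem:radius}, Fubini's theorem, and \eqref{eq:rad}. For $\rho=\mu_Y$, let $Y^{(i)}$ be $Y$ with $y_i$ replaced by an independent copy. It has the law of $Y$ and is independent of $y_i$, and $R(Y^{(i)},y_i)\leq R(Y,y_i)+C$. Therefore
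\begin{equation}\label{eq:insample}
\Prob\big(R(Y,y_i)\leq m\big)\leq C\beta^{-a}m/\sqrt n,\qquad m\geq1,
\end{equation}
and we conclude in the same way.

By the Davis--Kahan theorem \cite{DK}, the second supremum is at most $\min\{1,Cm/(n\delta)\}$, where $\delta=\theta_j(T_Y)-\theta_{j+1}(T_Y)$. By \eqref{eq:gap}, with $u=C\beta^{-a}m/\sqrt n$ and $C$ large enough, its expectation is at most $\int_0^1\min\{1,(u/t)^2\}\dd t\leq2u$.
\end{proof}

\subsection{The expected misclustering rate under random corruption}
In the experiments of \cite{DW}, a few percent of a sampled reference data set are deleted and regenerated, and the remaining points are displaced. Random corruption of this kind may affect far more than $\sqrt n$ points. We let $Y$ be the reference data set and construct $Y'$ as follows. Conditionally on $Y$ and independently for each $i$, the point $y_i$ is deleted with probability $p_1$ and redrawn from $\nu_i$ with probability $p_2$. Otherwise it is moved to $y_i+\sigma e_i\in\X$, where $e_i$ has conditional mean zero and conditional second moment $\E[|e_i|^2\mid Y]\leq s^2$. We put $T_{Y'}=0$ if $Y'$ is empty.

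\begin{corollary}\label{cor:random}
Let $k$ be the Gaussian with bandwidth $\sigma$, let Assumptions~\ref{ass:noise} and~\ref{ass:theta} hold, and let $p=p_1+p_2\leq1/2$. For $\rho$ as in Corollary~\ref{cor:adv},
\[
\E\Delta_\rho(T_Y,T_{Y'})\leq C\beta^{-a}\big(\sqrt p+s^2\sqrt n+n^{-1/2}\big).
\]
\end{corollary}
\begin{proof}
Put $F=(1,F_{\mu_Y})$. The first and second derivatives of $y\mapsto k_y$ in a unit direction have norms $1/\sigma$ and $\sqrt3/\sigma^2$. So those of $F$ are bounded by $C/\sigma$ and $C/\sigma^2$. Let $y_i'$ be the new position of $y_i$, with $F(y_i')=0$ for a deleted point, and set
\[
V_i=F(y_i')-(1-p_1)F(y_i),\qquad V=\sum_iV_i.
\]
The first component of $V$ is $V^0=|Y'|-(1-p_1)n$, and for nonempty $Y'$
\[
(1-p_1)n\int F\dd(\mu_{Y'}-\mu_Y)=V-V^0\int F\dd\mu_{Y'}.
\]
Lemma~\ref{lem:lin} thus gives $n\|T_{Y'}-T_Y\|\leq C\|V\|$. This also holds for empty $Y'$, as then $|V^0|\geq n/2$.

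Given $Y$, the $V_i$ are independent. Taylor's theorem shows $\E[\|V_i\|^2\mid Y]\leq C(p+s^2)$ and
\[
\Big\|\E[V_i\mid Y]-p_2\Big(\int F\dd\nu_i-F(y_i)\Big)\Big\|\leq Cs^2.
\]
With $D$ as before, $\sup\|F_{\mu_Y}-F_\nu\|\leq CD/\sqrt n$, and hence $\|\int F\dd(\nu-\mu_Y)\|\leq CD/\sqrt n$. Altogether,
\[
\E\big[\|V\|^2\mid Y\big]\leq C\big(np+ns^2+np^2D^2+n^2s^4\big).
\]
The event $pD^2>1$ has probability at most $Cp$. Outside it, the right-hand side is at most $Cm^2$ with $m=1+\sqrt{np}+ns^2$. Lemma~\ref{lem:radius} and the conditional Chebyshev inequality yield
\[
\E\Delta_\rho(T_Y,T_{Y'})\leq Cp+C\,\E\int\min\{1,m^2/R(Y,x)^2\}\dd\rho(x).
\]
The integrand is at most $\sum_{i\geq0}4^{1-i}\mathbf 1_{\{R(Y,x)\leq2^im\}}$. Now apply \eqref{eq:rad} or \eqref{eq:insample}.
\end{proof}

\subsection{Gaussian approximation of the random clustering}
Near a multiple eigenvalue the clustering remains random as $n\to\infty$, and its eigenfunction cannot be linearized. The operator can, and the estimate \eqref{eq:key} shows that this is enough. We need the following coupling.

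\begin{theorem}[{\cite[Theorem 1.1]{Zai}, combined with Strassen's theorem}]\label{thm:zai}
Let $\xi$ be a sum of independent centred random vectors in $\R^N$ of norm at most one, and let $t>0$. Then $\xi$ can be coupled with a centred Gaussian vector $\tilde\xi$ of the same covariance such that $\Prob(|\xi-\tilde\xi|>t)\leq C_Ne^{-t/C_N}$.
\end{theorem}

Let $G$ be the centred Gaussian self-adjoint Hilbert--Schmidt operator on $\Hs$ with the covariance of $n^{-1/2}\sum_iJ_\nu(y_i)$, and put $\widetilde T=T_\nu+n^{-1/2}G$.

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{ass:kernel}, \ref{ass:noise}, and~\ref{ass:theta} hold, let $n\geq2$, and fix $x_1,\ldots,x_L\in\X$. The laws of the unordered partitions of these points induced by $T_Y$ and by $\widetilde T$ differ in total variation by at most
\[
C_L\beta^{-a}\frac{\log n}{\sqrt n},
\]
where $C_L$ depends only on $L$, $\ell$, $b$, and $\theta_*$.
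\end{theorem}
\begin{proof}
We have $\E D^2+\E\|G\|^2\leq C$. By the bounded differences inequality and Gaussian concentration, $D^2+\|G\|^2\leq C\log n$ with probability at least $1-2/n$. We may assume $n\geq C$. On this event, $T_Y$ and $\widetilde T$ are then within $\gamma/64$ of $T_\nu$. Put $\Phi=(\Phi_{x_l})_{l\leq L}$ and $\Psi=(\Psi_{x_l})_{l\leq L}$. As in \eqref{eq:taylor}, the vectors $n(\Phi(T_Y)-\Phi(T_\nu))$ and $n(\Phi(\widetilde T)-\Phi(T_\nu))$ are within $C_L\log n$ of
\[
\sum_i\big(\Psi(y_i)-\E\Psi(y_i)\big)\qquad\text{and}\qquad\sqrt n\,D\Phi(T_\nu)[G],
\]
respectively. These two have the same covariance. We couple them by Theorem~\ref{thm:zai}, and extend the coupling to $Y$ and $G$ by their conditional laws. Then $|\Phi(T_Y)-\Phi(\widetilde T)|\leq m/n$ with $m=C_L\log n$, with probability at least $1-3/n$.

By \eqref{eq:key}, outside a further event of probability $LC\beta^{-a}m/\sqrt n$, we have $\tau_1(\Phi_{x_l}(T_Y))>m/n$ for all $l$. Along the segment from $\Phi(T_Y)$ to $\Phi(\widetilde T)$, the common matrix component then has simple eigenvalues, and no eigenvector is orthogonal to any of the $L$ vector components. Following the relevant eigenvector continuously shows that the two partitions agree.
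\end{proof}

For $L=2$ the theorem controls the probability that two points lie in the same cluster, which is the coverage function gauged at one of them. The proof also applies with $\Phi(T_\nu)+n^{-1/2}D\Phi(T_\nu)[G]$ in place of $\Phi(\widetilde T)$. Once the mean and covariance of this Gaussian vector are known, each Monte Carlo sample therefore needs an eigenvalue problem of size at most $r_*$ instead of $n$.

\section{Sharpness}\label{sec:sharp}

\subsection{Uniform data on a square}
In this subsection all constants may depend on $\sigma$.

\begin{proposition}\label{prop:sharp}
Let $\X=[-1,1]^2$, let $k$ be the Gaussian, let $j=2$, and let the $y_i$ be independent with uniform law $\nu$. There is $c>0$ such that
\[
\lim_{n\to\infty}\Prob\big(\lambda_3-\lambda_2\leq t/\sqrt n\big)\geq ct^2,\qquad0<t\leq1,
\]
and, for all large $n$ and all integers $1\leq m\leq\sqrt n$,
\[
\E\sup_{Y'\in\mathcal N_m(Y)}\Delta_\nu(T_Y,T_{Y'})\geq c\frac m{\sqrt n}.
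\]
\end{proposition}
\begin{proof}
The operator $P_\nu$ is the tensor square of its counterpart on $[-1,1]$. The latter has positive simple eigenvalues, since the Gaussian kernel is strictly totally positive \cite{Pk}. Let $u$ be its second eigenfunction, which is analytic and not constant. Then $\theta_2(T_\nu)$ has multiplicity two. Its eigenspace has an orthonormal basis $g_1,g_2$, where $g_i(y)$ is a common multiple of $d_\nu(y)u(y^{(i)})$. We use Section~\ref{sec:chart} with $\gamma$ so small that $E$ is this eigenspace.

For $A=W(T)^*TW(T)$ put $\Xi(T)=A_{11}-A_{22}+2\mathrm iA_{12}\in\mathbb C$. Then $\theta_2(T)-\theta_3(T)=|\Xi(T)|$. If $\Xi(T)$ has argument $2\alpha$, the eigenfunction for $\theta_2(T)$ is $W(T)v(\alpha)$, where $v(\alpha)=g_1\cos\alpha+g_2\sin\alpha$. Let $\psi(y)=D\Xi(T_\nu)[J_\nu(y)]$. By \eqref{eq:dphi}, \eqref{eq:pair}, and Proposition~\ref{prop:rigid}, no nonzero real linear functional of $\psi$ is constant. Since $\Xi(T_\nu)=0$, the central limit theorem and \eqref{eq:taylor} show that $\sqrt n\,\Xi(T_Y)$ converges in law to a nondegenerate Gaussian vector in $\mathbb C$. This proves the first claim.

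For the second, fix $y^*$ with $\psi(y^*)\neq0$. Choose an interior point $(s_1,s_2)$ with $u'(s_1)\neq0$ and $u(s_2)\neq0$, and define $\alpha_0$ by $\tan\alpha_0=-u(s_1)/u(s_2)$. By varying $s_1$ we can arrange that $e^{2\mathrm i\alpha_0}$ is not a real multiple of $\psi(y^*)$. At $(s_1,s_2)$ the function $v(\alpha_0)$ changes sign in the first coordinate, and the function $\partial_\alpha v(\alpha_0)$ is not zero. So there is a closed rectangle on which $\partial_\alpha v(\alpha_0)$ has no zero, and on whose two vertical edges $v(\alpha_0)$ has opposite strict signs.

Let $O$ be a small disc around $e^{2\mathrm i\alpha_0}$. For a large constant $C_2$, the event $\{D\leq C_2,\ \sqrt n\,\Xi(T_Y)\in O\}$ has probability at least $c$ for large $n$. We work on this event. By monotonicity we may assume $m\leq c_0\sqrt n$ with $c_0$ small. Let $Y'$ be $Y$ together with $m$ copies of $y^*$. Since $\mu_{Y'}-\mu_Y=\frac m{n+m}(\delta_{y^*}-\mu_Y)$, Lemma~\ref{lem:lin} gives
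\[
\sqrt n\,\Xi(T_{Y'})=\sqrt n\,\Xi(T_Y)+\frac m{\sqrt n}\big(\psi(y^*)+O(n^{-1/2})\big).
\]
The corresponding angles near $\alpha_0$ therefore satisfy $cm/\sqrt n\leq|\alpha'-\alpha|\leq Cm/\sqrt n$. The eigenfunctions $g=W(T_Y)v(\alpha)$ and $g'=W(T_{Y'})v(\alpha')$ satisfy, uniformly on $\X$,
\[
g'-g=(\alpha'-\alpha)\Big(\partial_\alpha v(\alpha_0)+O\big(|\alpha-\alpha_0|+|\alpha'-\alpha_0|+n^{-1/2}\big)\Big).
\]
If the disc and $c_0$ are small enough, then $g$ and $g'$ are uniformly close to $v(\alpha_0)$, and on the rectangle $g'-g$ has a fixed sign and modulus at least $\delta=cm/\sqrt n$. On each horizontal segment across the rectangle, $g$ takes all values in $[-\delta,\delta]$. It is $\sigma^{-1}$-Lipschitz, so each of $\{-\delta<g<0\}$ and $\{0<g<\delta\}$ meets the segment in length at least $\sigma\delta$. On one of these two sets the signs of $g$ and $g'$ differ. Near the vertical edges the signs agree, on a set of area at least $c$. Hence $\Delta_\nu(T_Y,T_{Y'})\geq cm/\sqrt n$.
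\end{proof}

By Lemma~\ref{lem:radius}, the order of \eqref{eq:rad} cannot be improved either.

\subsection{Necessity of noise and analyticity}
Without noise, let $Y$ be a square grid and $k$ the Gaussian. The same tensor product structure gives $\lambda_2=\lambda_3$, so $R(Y,x)=0$ for every $x$.

Nor can analyticity be replaced by smoothness. Let $\chi_1,\chi_2,\chi_3\colon\X\to[0,1]$ be smooth functions with disjoint supports, each equal to one on a ball, and put $k(x,y)=\frac12+\frac12\sum_i\chi_i(x)\chi_i(y)$. Draw $n/3$ points uniformly from each ball. Assumptions~\ref{ass:noise} and~\ref{ass:theta} hold uniformly in $n$, but $\lambda_2=\lambda_3=3/4$ with probability one.

\section{Conclusion}\label{sec:concl}
For analytic similarity functions, independent measurement noise replaces the gap and margin conditions in the stability theory of spectral clustering. Whatever the underlying points are, the noisy data tolerate $o(\sqrt n)$ adversarial deletions and insertions, and $o(n)$ random deletions. The adversarial bound is optimal. These statements compare the observed clustering with its corrupted versions. They do not say that it is close to the clustering of the noise-free points, which need not be well defined. As they also hold for uniform data, stability under a small amount of resampling is by itself no evidence of cluster structure.

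The constants are polynomial in the noise level, but their dependence on $\diam\X/\sigma$ and $\theta_*$ is not explicit, so our bounds do not give a rate for bandwidths which shrink with $n$. It also remains open whether the level repulsion estimate extends below the scale $1/n$, and whether the $\sqrt n$ law survives when the spectral embedding is rounded by $k$-means instead of by signs.

\end{document}
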